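# An O(m²n) Algorithm for Semi-obnoxious Network Location with a Fixed Number of Criteria and at Most One Center Objective, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility that both serves and disturbs a population can be located by combining pull objectives (median, center) with push objectives (anti-median, anti-center). For $Q$ sum objectives on an undirected network with $n$ nodes and $m$ edges, Hamacher, Labbé, Nickel and Skriver find all efficient locations in $O(Qm^2n^2)$ time.

We reduce this to $O(Qm^2n\log n)$, and to $O(m^2n)$ for fixed $Q$. The second bound holds for any mixture of the four types with at most one center objective. It is worst-case optimal for every fixed number $Q\ge3$ of sum objectives, because the efficient set can have $\Omega(m^2n)$ connected components. The restriction on center objectives cannot be dropped: two of them together with one sum objective can produce $\Omega(m^2n^2)$ components.

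Keywords: Multicriteria, Semi-obnoxious, Facility Location, Networks, Efficient Set, Complexity.

## 1 Introduction

The users of an airport or a waste plant want it within easy reach, while its neighbours want it far away. No site satisfies both groups, so a planner needs the efficient (Pareto optimal) sites. On a network these form a collection of points and pieces of edges. We ask how large this collection can be and how fast it can be found.

Hamacher, Labbé and Nickel [6] solve the problem with $Q$ median objectives in $O(Qm^2n^2)$ time. Hamacher, Labbé, Nickel and Skriver [7] obtain the same bound for any mixture of median and anti-median objectives, and extend the method to center and anti-center objectives. The method cuts the network into subedges on which the objectives are affine, and compares every pair of subedges by linear programming. For two sum objectives, a lower envelope computation gives $O(mn\log n)$ time [6, 7].

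Related work treats several edge lengths (Ramos *et al.* [12]), cent-dian and undesirable facility models (Colebrook and Sicilia [3, 4]) and several facilities (Kalcsics *et al.* [9]). A survey is given by Nickel *et al.* [11]. For three or more criteria on general networks, we know of no earlier bound below $m^2n^2$ and of no matching lower bound.

In the classification used in [7], our basic problem is $1/G/\bullet/d(\mathcal V,G)/(Q_1\text{-}\sum_{obnox},Q_2\text{-}\sum)_{Par}$. Table 1 lists the results. The lower bounds hold for sparse as well as dense networks. The bound for sum objectives holds for every split into push and pull objectives, including the pure median problem of [6].

| Objectives | Method of [7] | Time, this paper | Worst-case number of components |
|---|---|---|---|
| $Q$ sum objectives | $O(Qm^2n^2)$ | $O(Qm^2n\log n)$ | $O(Qm^2n)$ |
| fixed $Q\ge3$, sum objectives | $O(m^2n^2)$ | $O(m^2n)$ | $\Theta(m^2n)$ |
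| fixed $Q$, at most one center | $O(m^2n^2)$ | $O(m^2n)$ | $O(m^2n)$ |
| two centers, one sum objective | $O(m^2n^2)$ | – | $\Theta(m^2n^2)$ |

Table 1: Running times and size of the efficient set.

Section 2 fixes the notation, and Section 3 presents the algorithm. In Section 4 we develop a way of building networks with prescribed objectives and prove the lower bound for sum objectives. Section 5 treats two center objectives, and Section 6 concludes.

## 2 Problem formulation and definitions

Let $G(\mathcal V,\mathcal E)$ be a simple, connected, undirected network with nodes $v_1,\dots,v_n$ and $m\ge n-1$ edges of positive length. The facility may be placed at any point $x$ of an edge, and $d$ denotes shortest path distance. There are $Q\ge2$ objectives, with weights $w_i^q>0$. Written for minimization, each has one of the forms

$$\begin{array}{llll}
\text{median:}& f^q(x)=\sum_i w_i^q\,d(x,v_i), &\text{anti-median:}& f^q(x)=-\sum_i w_i^q\,d(x,v_i),\\[2pt]
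\text{center:}& f^q(x)=\max_i w_i^q\,d(x,v_i), &\text{anti-center:}& f^q(x)=-\min_i w_i^q\,d(x,v_i).
\end{array}$$

The first two are the **sum objectives**. The term *center objective* never includes the anti-center. We put $f=(f^1,\dots,f^Q)$ and $g=\sum_q f^q$.

**Definition 1** *A point $y$ **dominates** $x$ if $f(y)\le f(x)$ componentwise and $f(y)\ne f(x)$. A point is **efficient** if no point dominates it. The set of efficient points is $\mathcal X_{Par}$.*

Equivalently, $y$ dominates $x$ if $f(y)\le f(x)$ and $g(y)<g(x)$. To solve the problem is to list, in order along each edge, the maximal intervals of efficient points. Intervals may be open, closed, half-open or single points. Arithmetic operations and comparisons of real numbers have unit cost.

On an edge, $d(x,v_i)$ is the minimum of two affine functions with slopes $1$ and $-1$. The sum objectives therefore change slope only at $O(n)$ common points, the bottleneck points. An anti-center objective is a maximum of $2n$ affine functions. A center objective is the upper envelope of $n$ segments starting at the left end of the edge and $n$ segments ending at its right end. The envelope of either family is a Davenport–Schinzel sequence of order 2, so a center objective also has $O(n)$ pieces [13]. These envelopes can be computed in $O(n\log n)$ time [8].

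Let $\kappa$ be the total number of center and anti-center objectives. We cut each edge into at most $P$ closed **subedges** on which all objectives are affine, where $P=\Theta((\kappa+1)n)$. Their ends are called **breakpoints**. Thus $P=\Theta(n)$ if $Q$ is fixed or if all objectives are sums. Computing the distances, the breakpoints and the values of $f$ and $g$ at the breakpoints takes $O(n^3+mP(Q+\log P))$ time. This is $O(Qm^2P)$, and we assume it has been done.

Every objective other than a center is concave or convex on each edge. For such an objective $f^q$, the subedges of an edge form at most two consecutive **chains**, on each of which $f^q$ is weakly monotone.

**Definition 2** *An ordered pair $(I,J)$ of subedges is **$q$-satisfied** if $\max_J f^q\le\min_I f^q$, **$q$-violated** if $\min_J f^q>\max_I f^q$, and **$q$-undecided** otherwise. This is the **$q$-status** of the pair.*

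When we ask whether points of $J$ dominate points of $I$, a violated objective settles the question and a satisfied objective imposes no constraint.

## 3 Solution method for the $Q$ criteria case

In this section there is at most one center objective. If there is one, we number it $Q$. We first compare two subedges, then two whole edges, and finally assemble the efficient set.

### 3.1 Comparing two subedges

The following is the comparison of [6, 7], with redundant constraints left out and strictness expressed through $g$. It uses Megiddo's result [10] that a linear program in two variables can be solved in time linear in the number of constraints. We identify points of a subedge with their coordinates.

**Lemma 1** *Let $I$ be a subedge and $J$ a subedge or a breakpoint. Let $S$ be a given set of objectives such that $\max_J f^q\le\min_I f^q$ for all $q\notin S$. The points of $I$ dominated by some point of $J$ form an interval, possibly empty, which can be found in $O(|S|+1)$ time.*

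**Proof:**
Consider the polygon

$$\mathcal T=\{(x,y)\in I\times J \mid f^q(y)\le f^q(x)\ \ \forall q\in S\}. \tag{1}$$

The affine function $\Delta(x,y)=g(x)-g(y)$ is nonnegative on $\mathcal T$, and $y$ dominates $x$ exactly when $(x,y)\in\mathcal T$ and $\Delta(x,y)>0$. If $\mathcal T$ is empty or $\max_{\mathcal T}\Delta=0$, nothing is dominated.

Otherwise let $[LB,UB]$ be the projection of $\mathcal T$ onto $I$. Taking convex combinations with a point where $\Delta>0$ shows that every $x\in(LB,UB)$ is dominated. To decide whether $LB$ is dominated, we maximize $\Delta$ on $\mathcal T$ subject to $x=LB$, and likewise for $UB$. In all we solve five linear programs with $O(|S|+1)$ constraints. ■

### 3.2 Comparing two edges

Two edges give up to $P^2$ pairs of subedges. The saving comes from the fact that each objective $q<Q$ leaves only $O(P)$ of them undecided.

**Lemma 2** *Let $e,e'$ be edges, possibly equal, and let $q<Q$. At most $4P$ pairs $(I,J)$ with $I\subseteq e$, $J\subseteq e'$ are $q$-undecided. For each $I$, the subedges of $e'$ split into at most six consecutive ranges of constant $q$-status. The ranges for all $I$ can be found in $O(P)$ total time.*

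**Proof:**
Take one chain from each edge, and number their subedges in the direction in which $f^q$ is nondecreasing. Then $f^q(I_i)=[a_{i-1},a_i]$ and $f^q(J_j)=[b_{j-1},b_j]$ for nondecreasing sequences $a$ and $b$. The pair $(I_i,J_j)$ is undecided exactly when $b_{j-1}\le a_i$ and $a_{i-1}<b_j$.

Two undecided pairs $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$ would give

$$a_{i'-1}<b_{j'}\le b_{j-1}\le a_i\le a_{i'-1},$$

which is impossible. Hence distinct undecided pairs have distinct sums $i+j$, and their number is at most the total number of subedges in the two chains. Summing over the at most four pairs of chains gives $4P$.

For fixed $i$, the satisfied indices $j$ form a prefix of the chain and the violated indices form a suffix. Both thresholds are nondecreasing in $i$, so one merge of $a$ and $b$ finds all of them. ■

For $q<Q$ we write a **record** $(I,J,q)$, carrying the $q$-status of $(I,J)$, whenever one of the following holds:

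- $J$ is the first subedge of $e'$;
- the status differs from that at the preceding subedge of $e'$;
- the pair is $q$-undecided.

By Lemma 2 there are $O(QP)$ records. For each $I$, we cut $e'$ immediately before every $J$ that occurs in a record with $I$, and call the parts **blocks**. All statuses for $q<Q$ are constant within a block. A block with an undecided status consists of a single subedge.

Algorithm 3.2:

1. For every ordered pair of edges $(e,e')$, including $e=e'$, write the records and sort them by $(I,J)$. For every $I\subseteq e$ and each of its blocks $B$, do the following.
   - (a) If some $q<Q$ is violated, skip $B$.
   - (b) Otherwise, if the set $U$ of undecided $q<Q$ is nonempty, apply Lemma 1 with $J=B$ and $S=U\cup\{Q\}$.
   - (c) Otherwise, let $y^*$ be a breakpoint of $B$ that minimizes $(f^Q,g)$ lexicographically. Apply Lemma 1 with $J=\{y^*\}$ and $S=\{Q\}$.
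2. Output the complement of the union of the intervals found in Step 1.

**Theorem 1** *Suppose that at most one objective is a center. Step 1 takes $O(Qm^2P)$ time and finds $O(Qm^2P)$ intervals whose union is the set of inefficient points. The whole algorithm takes $O(Qm^2P\log(mP))$ time. For sum objectives these two time bounds are $O(Qm^2n)$ and $O(Qm^2n\log n)$.*

**Proof:**
In cases (a) and (b) we clearly find exactly the points of $I$ dominated from $B$.

In case (c), $y^*$ minimizes $(f^Q,g)$ lexicographically over all of $B$, because both functions are affine on subedges. Suppose that $y\in B$ dominates $x\in I$. All $q<Q$ are satisfied and $f^Q(y^*)\le f^Q(y)\le f^Q(x)$, so $f(y^*)\le f(x)$. Either $f^Q(y^*)<f^Q(x)$, or else $f^Q(y^*)=f^Q(y)$ and $g(y^*)\le g(y)<g(x)$. In both cases $y^*$ dominates $x$. This proves correctness.

For one pair of edges, the records are generated and radix sorted in $O(QP)$ time. A scan that maintains the current statuses and the number of violated objectives identifies the blocks and their cases. An array can be preprocessed in linear time so that the minimum of any range is found in constant time [1]. We do this for the pairs $(f^Q,g)$ along each edge, so case (c) costs $O(1)$. Case (b) costs $O(|U|)$, which we charge to the records of that block. A pair of edges thus costs $O(QP)$.

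Each subedge $I$ receives at most $mP$ intervals. In Step 2 we sort their ends and scan them, counting the intervals that cover the current point. Equal ends are processed together, taking into account which are open. This adds at most a factor $O(\log(mP))$. ■

The bound $O(Qm^2n^2)$ of [7] is obtained by counting the cost of the comparisons, so its direct counterpart is the bound $O(Qm^2n)$ for Step 1.

### 3.3 Removing the logarithm for fixed $Q$

We use a standard substitute for sorting. The arrangement of $k$ lines in the plane, and hence the order of the intersections along every line, can be constructed in $O(k^2)$ time, also when there are parallel or concurrent lines [2, 5]. A single arrangement for all subedges would be too large, so we build $O(n)$ arrangements of $O(m)$ lines each.

**Theorem 2** *If $Q$ is fixed and at most one objective is a center, then $\mathcal X_{Par}$ can be computed in $O(m^2n)$ time.*

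**Proof:**
Here $P=O(n)$. By Theorem 1 it suffices to sort, on every subedge $I$, the interval ends interior to $I$. We claim that each such end $x$, produced by comparing $I$ with $J$, is of one of two kinds.

(i) $f^q(x)=f^q(y)$ for a breakpoint $y$ and an objective $f^q$ that is not constant on $I$.

(ii) There are $p<Q$ and $q\ne p$ such that $f^p$ is not constant on $J$, and the images of $I$ and $J$ under $(f^p,f^q)$ are nondegenerate, nonparallel segments meeting at the image of $x$. We call such an $x$ a **crossing** of $I$ with $J$.

To see this, eliminate $y$ from (1). An objective that is constant on $J$ gives a condition on $x$ alone. Every other objective in $S$ gives an upper or lower bound on $y$ that is affine in $x$, and the ends of $J$ give two constant bounds. The projection of $\mathcal T$ is defined within $I$ by the conditions on $x$ and by requiring each lower bound to be at most each upper bound.

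At an end interior to $I$, one of these inequalities is tight and not constant in $x$. If it involves one objective, we have (i). Otherwise it involves two objectives, and we let $p$ be the smaller index. Their bounds agree at $x$, and the common value lies in $J$ because $x$ belongs to the projection. The two bounds have different slopes, which says that the direction vectors of the two images are linearly independent. This is (ii). In either case a witness is found in constant time.

*Ends of kind (i).* For each $q$, sort the values of $f^q$ at all breakpoints, in $O(mn\log n)$ time. Then radix sort the ends by $I$, $q$ and the rank of $f^q(y)$. This gives one sorted list for each $(I,q)$ in $O(m^2n)$ time.

*Ends of kind (ii).* Fix $p$ and $q$. From the sorted list of the at most $m(P+1)$ values of $f^p$ at breakpoints, counted once per edge, select the first, the last and every $m$-th. Removing repetitions leaves $z_0<\dots<z_h$ with $h=O(n)$. Fewer than $m$ entries of the list lie in each open interval $(z_{j-1},z_j)$.

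Let $\mathcal L_j$ be the set of subedges whose $f^p$-range meets $(z_{j-1},z_j)$, and put $\mathcal L_0=\mathcal L_{h+1}=\emptyset$. At most $2m$ members of $\mathcal L_j$ have an end with value in this interval. The others span the interval, and each chain has at most one such subedge. Hence $|\mathcal L_j|\le4m$, and all these sets are obtained from the ranks in $O(mn)$ time.

For each $j$, construct the arrangement of the lines supporting the nondegenerate images of the members of $\mathcal L_j$, identifying equal lines. For $I\in\mathcal L_j$, a walk along its line lists in order its crossings with members of $\mathcal L_j$ that satisfy $z_{j-1}\le f^p\le z_j$. A walk takes $O(m)$ time. Concatenating over $j$ gives a sorted list for each $I$, in $O(m^2n)$ total time.

This list contains every crossing interior to $I$, unless $f^p$ is constantly equal to some $z_j$ on $I$. Indeed, if the crossing has its $f^p$-value in $(z_{j-1},z_j)$, then $I,J\in\mathcal L_j$. If the value is $z_j$ and $f^p$ is not constant on $I$, then $I$ lies in both $\mathcal L_j$ and $\mathcal L_{j+1}$, while $J$ lies in at least one of them. Repeated entries do no harm.

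For the exceptional subedges, take the members of $\mathcal L_j\cup\mathcal L_{j+1}$ that attain $f^p=z_j$, and sort them by their $f^q$-value at that point. This is done once for each $j$, in $O(m\log m)$ time. Every $I$ with $f^p\equiv z_j$ then reads off its crossings in $O(m)$ time.

A radix sort on $(I,J)$ now matches each end of kind (ii) with its position in the list of $I$, and a second radix sort orders the ends by position. Each $I$ is left with $O(Q^2)=O(1)$ sorted lists, which we merge in linear time. ■

## 4 Three criteria case: a matching lower bound

We show that the output itself can have size $\Omega(m^2n)$. It is convenient to prescribe the objectives on a family of intervals first, and to build the network afterwards.

### 4.1 From prescribed functions to networks

Let $r\ge2$ and $L>0$. Take two copies of the complete bipartite graph $K_{r,r}$. We call their nodes **terminals** and their edges **main edges**. In each copy, the left terminals are indexed by $a$ and the right terminals by $b$, where $0\le a,b<r$. Give each main edge its own interval $[-L,L]$ with coordinate $t$, and let $Z$ be the disjoint union of these intervals.

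A **tent** on one copy is a function

$$\tau(a,b,t)=\min\{t+\alpha_a+\lambda,\ -t+\beta_b+\mu\},\qquad |\alpha_a+\lambda-\beta_b-\mu|\le2L\quad\forall a,b. \tag{2}$$

The vectors $\alpha,\beta\in\mathbb R^r$ are its **profiles**, and $\lambda,\mu$ are real constants. On $[-L,L]$, the functions $t+\lambda$, $-t+\mu$ and $\lambda-|t-t_0|$ with $|t_0|\le L$ are tents with zero profiles.

**Definition 3** *A function on $Z$ is of **median type** if on each copy it is a nonnegative combination of tents, and of **anti-median type** if its negative is of median type. It is of **center type** if on each copy it is a maximum of tents, each multiplied by $1$ or $3/2$. A **model** is a triple $F=(F^1,F^2,F^3)$ of such functions in which $F^3$ is of median or anti-median type.*

**Definition 4** *A point $z\in Z$ is **exposed** if $F(z')\le F(z)$ implies $z'=z$. It is **covered** if some $z'\in Z$ is strictly better in all three coordinates. A **pocket** is an open interval on a main edge, with closure inside $(-L,L)$, that contains an exposed point and has both ends covered.*

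**Lemma 3** *Suppose that a model uses $O(N)$ tents, where $N\ge r$, and $O(1)$ distinct profiles, and that it has $K$ disjoint pockets. Then there is a simple connected network with $O(N)$ nodes and $O(r^2+N)$ edges, and three objectives of the corresponding types with positive weights, for which $\mathcal X_{Par}$ has at least $K$ connected components.*

**Proof:**
We realize $F$ on the main edges, penalize the rest of the network, and finally make all weights positive.

*Nodes.* Every **demand node** $c$ will carry one tent on each copy, and so a function $\tau_c$ on $Z$.

- For a tent with coefficient $\omega$ in a function of median type, or in the negative of one of anti-median type, create two demand nodes of weight $\omega/2$ in that objective. Both carry the given tent on its copy. On the other copy, one carries $t$ and the other $-t$.
- For a tent with factor $\omega$ in a function of center type, create one demand node of weight $\omega$ in that objective. On the other copy it carries $-|t|-C$, with $C$ so large that it does not affect the maximum.
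- Create four further demand nodes $c_1^+,c_1^-,c_2^+,c_2^-$, the **controls**. On both copies, $c_i^+$ carries $\min\{t,2L-t\}$ and $c_i^-$ carries $\min\{t+2L,-t\}$.

For each of the four sides of the two copies and each profile, create a **hub**. Each control gets four private hubs with zero profile, one per side. All weights not yet mentioned are zero for the moment.

*Edges.* Let $E$ bound $L$ and the absolute values of all profile entries and all constants $\lambda,\mu$ used above. Put $H=4E$. Put $R=0$ if the third objective is to be a median and $R=13H$ if it is to be an anti-median, and let $\Lambda=L+R+3H$. Put $H_c=3H+\Lambda/2$ for the center demand nodes of weight 1, and $H_c=3H$ for all other demand nodes.

Main edges have length $2(L+R)$ and coordinate $t\in[-L-R,L+R]$, increasing from left to right. We regard $Z$ as the set where $|t|\le L$. (For $R=0$ this identifies interval ends that share a terminal.) A left hub with profile $\alpha$ is joined to each terminal $a$ of its side by an edge of length $H+\alpha_a$, and similarly on the right. A demand node $c$ is joined to the four hubs given by the profiles of its two tents. These edges have length $H_c-H+\lambda$ on the left and $H_c-H+\mu$ on the right, with the constants of the respective tent. All lengths are positive, and the network has the stated size.

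*Distances.* Fix a demand node $c$. Give $c$ the label 0, give each of its hubs the length of the edge from $c$, and give the terminals the labels $H_c+\alpha_a+\lambda$ and $H_c+\beta_b+\mu$. Give all other nodes the label $H_c$. On every edge, the labels differ by at most the length:

- On edges from $c$ to its hubs, and from these hubs to terminals, equality holds.
- On main edges this follows from (2).
- Between another hub and a terminal, the difference is at most $2E\le H-E$.
- Between a hub of $c$ and another demand node, it is at most $H+E\le2H-E$.
- On the remaining edges it is zero.

The labels are therefore lower bounds on the distances from $c$, and at terminals they are attained. Consequently, on the whole of every main edge,

$$d(x,c)=L+R+H_c+\tau_c(x), \tag{3}$$

with $\tau_c$ extended by formula (2). For every center demand node, the weight times $L+R+H_c$ equals $3\Lambda/2$. So the present objective vector $f_0$ equals $F$ plus a constant vector on $Z$.

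*Penalty.* Let $D(x)$ be the sum of the distances from $x$ to the four controls. By (3), $D=4\Lambda$ on $Z$.

Suppose $R=0$. We claim that $D>4\Lambda$ outside $Z$. Every path from $c_i^+$ to $c_i^-$ contains a terminal, so $d(c_i^+,c_i^-)=2\Lambda$ by (3). Each of the two pairs thus contributes at least $2\Lambda$ to $D(x)$. Let $x\notin Z$. After deletion of the terminals, the component of $x$ contains at most one control, so some pair $c_i^+,c_i^-$ lies outside it. Let $s$ and $s'$ be the first terminals on shortest paths from $x$ to $c_i^+$ and $c_i^-$.

- If $s=s'$, the pair contributes $2d(x,s)+2\Lambda>2\Lambda$.
- If $s\ne s'$, the two initial parts form a walk from $s$ to $s'$ that avoids main edges. Its length is at least $2(H-E)>2L$. Since $d(s,c_i^+)+d(s',c_i^-)\ge2\Lambda-2L$, the pair again contributes more than $2\Lambda$.

Suppose $R=13H$. We claim that $D<4\Lambda$ outside $Z$. On a main edge with $|t|>L$, (3) gives $D=4\Lambda-4(|t|-L)$. A point not on a main edge is within $\Lambda/2+4H$ of a terminal, and every terminal is within $4H$ of every control. The claim follows from $\Lambda/2+8H<\Lambda$.

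In both cases, $\varphi=|D-4\Lambda|$ is continuous and vanishes exactly on $Z$. Giving the controls weight $W$ in the third objective adds $W\varphi$ and a constant to that objective.

*Positive weights.* Now replace all remaining zero weights by $1/W$. Up to additive constants, the objective vector is

$$f_W=f_0+(0,0,W\varphi)+O(1/W),$$

uniformly on the network as $W\to\infty$. The finitely many pocket ends are covered, so they are inefficient for large $W$.

Let $z$ be an exposed point in a pocket. Minimizing the sum of the objectives over the compact set $\{x\mid f_W(x)\le f_W(z)\}$ gives an efficient point $x_W$. We have $\varphi(x_W)=O(1/W)$ and $f_0(x_W)\le f_0(z)+O(1/W)$. Every accumulation point $z'$ of $x_W$ thus lies in $Z$ and satisfies $F(z')\le F(z)$. Hence $x_W\to z$.

For large $W$, each of the $K$ pockets therefore contains an efficient point and has two inefficient ends. It then contains a whole component of $\mathcal X_{Par}$. ■

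In the applications, $L$ is chosen after the other parameters and is large. We **cap** a rising line $t+\alpha_a+\lambda$ by taking its minimum with $-t+3L/2$, and a falling line $-t+\beta_b+\mu$ by taking its minimum with $t+3L/2$. For large $L$, a capped line is a tent and agrees with the line for $|t|\le L/2$. A capped rising line is at least $L/4$ on $[L/2,L]$, and a capped falling line is at least $L/4$ on $[-L,-L/2]$.

The sum of two capped lines realizes any function $\alpha_a+\beta_b$ for $|t|\le L/2$. It realizes $-\alpha_a-\beta_b$ equally well, so such a term can be included in either sum type. Affine functions of $t$ are of both sum types on all of $[-L,L]$.

### 4.2 Sum objectives

**Theorem 3** *There is a constant $c_0>0$ with the following property. Let $Q_1,Q_2\ge0$ with $Q_1+Q_2\ge3$, let $n$ be sufficiently large, and let $n\le m\le n(n-1)/2$. Then some network with at most $n$ nodes and at most $m$ edges, with $Q_1$ anti-median and $Q_2$ median objectives, has an efficient set with at least $c_0m^2n$ connected components.*

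**Proof:**
Repeating an objective does not change the efficient set, so it suffices to treat three objectives of arbitrarily given sum types. For a small absolute constant $c_1>0$, put

$$N=\lfloor c_1n\rfloor,\qquad r=\lfloor c_1\sqrt m\rfloor,\qquad M=r^2. \tag{4}$$

Then $2\le r\le N$, and the network of Lemma 3 will have at most $n$ nodes and $m$ edges. Number the main edges of each copy by $i=a+rb\in\{0,\dots,M-1\}$.

Let $\zeta$ be the continuous function with $\zeta(k)=(-1)^kM$ for $k=0,\dots,N$ that is affine between these points and constant on each side of $[0,N]$. Its slope jumps by at most $4M$ at each $k$. For $q=1,2$, let $\sigma_q=-1$ for a median and $\sigma_q=1$ for an anti-median, and put

$$h_q(t)=At+2M\sigma_q\sum_{k=0}^N|t-k|.$$

The functions $h_q$ and $h_q\pm\zeta$ are concave for a median and convex for an anti-median. A concave piecewise linear function with breakpoints in $\{0,\dots,N\}$ is an affine function plus a nonnegative combination of the tents $-|t-k|$. Using capped lines for the terms $\pm i$, we obtain a model of the required types, with $O(N)$ tents and $O(1)$ profiles, that for $|t|\le L/2$ satisfies

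$$\begin{array}{ll}
F=\big(h_1(t)+i,\ \ h_2(t)-i,\ \ -t\big)&\text{on copy 1},\\[2pt]
F=\big(h_1(t)+i+\zeta(t)-\tfrac14,\ \ h_2(t)-i-\zeta(t)-\tfrac14,\ \ -t\big)&\text{on copy 2}.
\end{array}$$

We take $L>2N$ and $F^3=-t$ on all of $Z$. We take $A$ so large that $F^1$ and $F^2$ are strictly increasing on all of $[-L,L]$ on every main edge.

Let $z$ lie on edge $i$ of copy 1, with $0<t<N$, and put $u=i-\zeta(t)$. For the point $z'$ with the same $t$ on edge $j$,

$$F(z')-F(z)=\begin{cases}(j-i,\ i-j,\ 0)&\text{in copy 1},\\ (j-u-\frac14,\ u-j-\frac14,\ 0)&\text{in copy 2}.\end{cases} \tag{5}$$

If $u\in\{0,\dots,M-1\}$, take $j=u$ in copy 2 and increase the coordinate of $z'$ slightly. This shows that $z$ is covered.

If $u\in\frac12+\mathbb Z$, then for every edge other than that of $z$, one of the first two entries of (5) is positive. It stays positive when $z'$ moves to a larger coordinate. On the edge of $z$, larger coordinates have larger $F^1$. On every edge, smaller coordinates have larger $F^3$. So $z$ is exposed.

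On each of the $N$ intervals $[k-1,k]$, the value $u$ runs monotonically through $[i-M,i+M]$, whose interior contains $0,\dots,M-1$. This gives $M-1$ disjoint pockets for each $i$ and $k$. There are $NM(M-1)=\Omega(m^2n)$ in all, and Lemma 3 applies. ■

An algorithm that lists the efficient intervals must report each component. Theorem 2 is therefore worst-case optimal for every fixed number $Q\ge3$ of sum objectives.

## 5 Center objectives

Algorithm 3.2 accommodates one center objective through a range minimum. With a second one, the output can be larger by a factor $n$.

We need center type functions with prescribed local minima. Let $\omega\in\{1,3/2\}$, let $t_1<\dots<t_N$, and suppose that $|\xi_{k+1}-\xi_k|<\omega(t_{k+1}-t_k)$. Put $\ell_k^\pm(t)=\xi_k\pm\omega(t-t_k)$. Then

$$\min_k\big(\xi_k+\omega|t-t_k|\big)=\max\big\{\ell_1^-,\ \min\{\ell_1^+,\ell_2^-\},\ \dots,\ \min\{\ell_{N-1}^+,\ell_N^-\},\ \ell_N^+\big\}. \tag{6}$$

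Indeed, $\ell_k^+$ decreases and $\ell_k^-$ increases with $k$, so each term on the right is at most $\max\{\ell_k^+,\ell_k^-\}$ for every $k$. Conversely, the left side is at most $\min\{\ell_k^+,\ell_{k+1}^-\}$ on $[t_k,t_{k+1}]$, at most $\ell_1^-$ before $t_1$, and at most $\ell_N^+$ after $t_N$.

Now let $\xi_k$ and $t_k$ depend on $(a,b)$ in such a way that

$$\xi_k/\omega-t_k=\alpha_a+\lambda_k,\qquad \xi_k/\omega+t_k=\beta_b+\mu_k. \tag{7}$$

After capping $\ell_1^-/\omega$ and $\ell_N^+/\omega$, the right side of (6) is of center type for large $L$, with $N+1$ tents and $O(1)$ profiles. It agrees with the left side for $|t|\le L/2$ and is at least $L/4$ elsewhere. We call it a **valley function**.

**Theorem 4** *There is a constant $c_0>0$ with the following property. Let $n$ be sufficiently large and let $n\le m\le n(n-1)/2$. Then some network with at most $n$ nodes and at most $m$ edges, with two center objectives and one sum objective of either prescribed type, has an efficient set with at least $c_0m^2n^2$ connected components.*

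**Proof:**
Take $N,r,M$ as in (4), and let $k$ range over $1,\dots,N$. In the $(F^1,F^2)$-plane, copy 2 will touch the line $F^1+F^2=0$ in $MN$ distinct points. Copy 1 will run $MN$ times just above this line, and every touching point will cut every run.

*Copy 2.* Put $\theta=1/N$ and $\varepsilon=2\theta/(3r)$, and define

$$t_{abk}=b-a\varepsilon+(\tfrac52+\theta)k,\qquad \xi_{abk}=\tfrac32(b+a\varepsilon)-\theta k=\tfrac32b-\theta\big(k-\tfrac ar\big).$$

Since $0<\theta(k-a/r)\le1$, the numbers $\xi_{abk}$ are distinct. They form a set $\Xi$ of size $MN$. With $\rho=2r$, we have $\Xi\subseteq[-\rho+2,\rho-2]$. Let

$$F^1=\min_k\big(\xi_{abk}+\tfrac32|t-t_{abk}|\big),$$

$$F^2=\max_{1\le l\le N+r}\ \min\big\{t-\tfrac12a\varepsilon-\tfrac52l,\ \ -t-\tfrac12b+(\tfrac52+2\theta)(l-b)\big\}.$$

Condition (7) holds for $F^1$ with $\alpha_a=2a\varepsilon$ and $\beta_b=2b$, and we take $F^1$ as a valley function. For large $L$, $F^2$ is a maximum of tents with two profiles.

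At $t=t_{abk}$, write $j=l-b-k$. Adding $\xi_{abk}$ to the $l$-th tent of $F^2$ gives

$$\min\big\{-\tfrac52j,\ \ \tfrac52a\varepsilon+(\tfrac52+2\theta)j\big\}.$$

As $0\le a\varepsilon<1$, this is zero for $j=0$ and negative for every other integer $j$. Hence

$$(F^1,F^2)=(\xi_{abk},-\xi_{abk})\quad\text{at } t=t_{abk}. \tag{8}$$

For any $t$ with $|t|\le L/2$, let $k$ attain the minimum in $F^1$. Since $F^2$ is 1-Lipschitz in $t$, (8) gives $F^1+F^2\ge\frac12|t-t_{abk}|$. Thus every such point of copy 2 satisfies

$$0\le F^1-\xi\le3(F^1+F^2)\quad\text{for some }\xi\in\Xi. \tag{9}$$

*Copy 1.* Choose $0<\eta<1$ smaller than $1/14$ of the least distance between two elements of $\Xi$, and put $\delta=\eta/(M(N+1))$. Define

$$\nu_{abk}=a+rb+Mk,\qquad s_{abk}=3\rho Mk+\delta(rb-a).$$

The integers $\nu_{abk}$ are distinct, and $0<\delta\nu_{abk}\le\eta$. For $|t|\le L/2$, let

$$\begin{aligned}
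F^1&=\min_k\big(\delta\nu_{abk}-\rho+|t-s_{abk}+\rho|\big),\\
F^2&=\min_k\big(\delta\nu_{abk}-\rho+|t-s_{abk}-\rho|\big),\\
F^3&=-t-3\rho(a+rb).
\end{aligned}$$

The first two are valley functions, with $\alpha_a=2\delta a$ and $\beta_b=2\delta rb$ in (7). The third is realized in the prescribed sum type by capped lines. We take $L>4\rho$ large enough for all tents to satisfy (2), and for all $t_{abk}$ and $s_{abk}\pm\rho$ to lie in $(-L/2,L/2)$. On copy 2, let $F^3$ be a constant smaller than all its values on copy 1. This completes a model with $O(N)$ tents and $O(1)$ profiles.

*Runs.* The **run** with index $\nu=\nu_{abk}$ consists of the points $t=s_{abk}+u$, $|u|\le\rho$, on edge $(a,b)$ of copy 1. Consecutive values $s_{abk}$ on an edge are $3\rho M\ge12\rho$ apart. So on this run the $k$-th terms attain both minima, and

$$F^1=\delta\nu+u,\qquad F^2=\delta\nu-u,\qquad |F^3+3\rho\nu|\le\rho+\eta<\tfrac32\rho. \tag{10}$$

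Conversely, a point of copy 1 with $F^1,F^2\le\rho$ lies on a run. Indeed, it has $|t|<L/2$. The bound on $F^1$ gives $t\in[s_{abk}-3\rho,s_{abk}+\rho]$ for some $k$, and the bound on $F^2$ gives $t\in[s_{abk'}-\rho,s_{abk'}+3\rho]$ for some $k'$. The spacing forces $k=k'$.

*Pockets.* Let $z$ be the point with parameter $u$ on run $\nu$. If $u\in\Xi$, then $z$ is covered, by (8), (10) and $\delta\nu>0$.

Now let $u$ be the midpoint of two consecutive elements of $\Xi$, and suppose that $F(z')\le F(z)$. Then $F^1(z'),F^2(z')<\rho$, so the coordinate of $z'$ lies in $(-L/2,L/2)$.

- Suppose $z'$ lies in copy 2. By (9) and (10), $0\le F^1(z')+F^2(z')\le2\eta$ and $u-\eta\le-F^2(z')\le F^1(z')\le u+\eta$. Then (9) gives $|u-\xi|\le7\eta$ for some $\xi\in\Xi$, contrary to the choice of $\eta$.
- Suppose $z'$ lies in copy 1. Then it lies on a run $\nu'$. By (10), comparing $F^1+F^2$ gives $\nu'\le\nu$, and comparing $F^3$ gives $\nu'\ge\nu$. So the runs coincide, and comparing $F^1$ and $F^2$ gives $z'=z$.

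Thus $z$ is exposed. Each of the $MN$ runs contains $MN-1$ disjoint pockets, which gives $\Omega(m^2n^2)$ in all. Lemma 3 completes the proof. ■

For fixed $Q$, Lemma 1 applied to all pairs of subedges shows that there are never more than $O(m^2n^2)$ components. The bound of Theorem 4 is therefore tight, and the $O(m^2n^2)$ bound for the method of [7] cannot be improved for these objectives.

## 6 Concluding remarks

For every fixed number $Q\ge3$ of sum objectives, the worst-case time needed to list the efficient set is $\Theta(m^2n)$. For fixed $Q$, the upper bound extends to anti-center objectives and one center objective, while two center objectives and a sum objective can force an output of size $\Theta(m^2n^2)$.

Section 3 uses only that the objectives are affine on the subedges and that all but one have at most two monotone chains per edge. The exceptional objective may thus be any given continuous piecewise linear function with $O(n)$ pieces per edge, for example a cent-dian.

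The algorithm has not been implemented. We leave open the exact dependence on $Q$ when $Q$ grows, and whether instances with a small efficient set can be solved substantially faster.
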